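# Federated Learning on the Road at the Capacity Limit: Optimal Convergence over Fading Uplinks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connected and autonomous vehicles (CAVs) can train a common controller by federated learning (FL), but their updates must cross fading uplinks. Zeng et al. bound the progress of their dynamic federated proximal (DFP) algorithm in terms of the probability $p$ that a whole model is delivered in one round. That bound fails for non-IID data, and later guarantees for such links deteriorate at least as $1/p$. In this paper, the optimal number of rounds is determined under the same two assumptions, smoothness and bounded variance, and the same Rayleigh outage law. Consider $N$ equally weighted CAVs that train $d$ parameters, with $I$ stochastic gradients and a nominal link capacity of $C$ bits per round. A quantized tracking algorithm is shown to find an $\epsilon$-stationary model in

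$$O\!\left(\frac{L\Delta}{\epsilon^2}\Big[1+\frac{d}{C\sqrt N}+\frac{\sigma}{\epsilon}\sqrt{\frac{d}{CNI}}+\frac{\sigma^2}{NI\epsilon^2}\Big]\right)$$

rounds after a one-time start-up. Every uplink bit is counted, the data may be arbitrarily heterogeneous, and $d/C\le\max\{1,\ln(1/p)\}$. An information-theoretic converse shows that, in high dimension, no protocol improves any of the four terms by more than a constant, whatever its encoders and local updates. Both results extend to unequal data sizes and links, where they match up to a factor polylogarithmic in the imbalance.

## I. Introduction

A vehicle sees only a small part of the traffic situations that its controller must handle. FL lets a fleet pool this experience through a base station (BS) while the driving data stay on board. The time needed to obtain a good controller then depends on the local data, the onboard computation, and the wireless uplinks. A designer needs to know how these resources combine and which delays are unavoidable.

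### A. Motivation and Related Works

Zeng et al. [1] study this question for DFP, a version of FedProx [2] in which the BS averages the local models that arrive before a deadline. Their Theorem 1 is a one-round descent inequality involving the data sizes and the Rayleigh delivery probabilities. However, the inequality is not valid when the local losses differ, as Section II-C shows.

One line of later work corrects for unequal participation. The authors of [3] show that unequal probabilities bias federated averaging, and [3], [4] remove the bias under a bounded-dissimilarity assumption. FedSUM [5] needs only the two assumptions of [1]. Its round complexity is proportional to the participation delays, which are of order at least $1/p$. These works take $p$ as given, whereas on a fading link $p$ depends sharply on the packet length.

A second line studies compression. MARINA [6] and DASHA [7] reduce its cost by a factor $\sqrt N$, but their stochastic versions require mean-squared smoothness of the sample gradients. The method of [8] avoids that requirement and does not have the $\sqrt N$ gain. Shadowheart SGD [9] balances computation against compression when all devices sample the same distribution.

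The lower bounds in [8], [9] concern zero-respecting algorithms with prescribed classes of compressors, so they do not exclude better codes. The bounds in [10], [11] allow arbitrary codes, but treat convex problems and grow only logarithmically with the accuracy. The bounds in [12]–[14] count gradient queries rather than bits.

### B. Contributions and Outcomes

The *main contribution* of this paper is to replace Theorem 1 of [1] with a convergence theorem and a converse.

Theorem 1 bounds the rounds needed for any data sizes and link qualities. The algorithm needs only a lower bound on each mean signal-to-noise ratio (SNR), and the fading may be correlated across CAVs. The leading term does not depend on the channel. The remaining terms depend on $p$ only through $\ln(1/p)$.

Theorem 2 gives the converse for all randomized interactive protocols. It uses a loss function built from a sequence of locks, each of which can be opened only by solving a new distributed estimation problem. To the best of our knowledge, no earlier result matches upper and lower bounds for this problem over arbitrary encoders.

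Section II gives the model. Section III presents the algorithm and its convergence, Section IV proves the converse, and Section V concludes. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide universal constants only.

## II. System Model

### A. FL Model

A BS serves $N\ge2$ CAVs. CAV $n$ has weight $q_n>0$, its share of the training data, with $\sum_nq_n=1$. The controller parameters $w\in\mathbb R^d$ are trained on

$$f(w)=\sum_{n}q_nf_n(w),\qquad f_n(w)=\mathbb E_\xi f_n(w,\xi).$$

Training starts at $w_0=0$, where $f(w_0)-\inf f\le\Delta$. In each round, a CAV can evaluate $I$ stochastic gradients at adaptively chosen points, each on a fresh independent sample. We keep the two assumptions of [1]:

- Each $\nabla f_n$ is $L$-Lipschitz.
- The stochastic gradients are unbiased, and $\mathbb E\|\nabla f_n(w,\xi)-\nabla f_n(w)\|^2\le\sigma^2$.

No relation between the local losses is assumed. The goal is a model $\hat w$ with $\|\nabla f(\hat w)\|\le\epsilon$.

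### B. Communication Model

As in [1], the uplinks are orthogonal, and the downlink is reliable and has negligible delay. Let $W$ be the bandwidth of a link multiplied by the time left in a round after computing. In round $t$, link $n$ supports

$$R_{n,t}=W\log_2(1+\Gamma_{n,t}h_{n,t})$$

bits. The mean SNR $\Gamma_{n,t}$ accounts for transmit power, distance, noise and interference. Given the past, the Rayleigh gain $h_{n,t}$ is exponential with mean one. The channel process is independent of the samples and of the algorithm's randomness.

A packet of $s$ bits arrives if $s\le R_{n,t}$, and is erased otherwise. The delivery probability is therefore

$$p_{n,t}(s)=\exp\!\big(-(2^{s/W}-1)/\Gamma_{n,t}\big),\tag{1}$$

which is the expression in [1, Theorem 1].

Mobility may change $\Gamma_{n,t}$ in an unknown way, subject to a known bound $\Gamma_{n,t}\ge\Gamma_n$. Define the *nominal capacity* and the *load* of link $n$ by

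$$C_n=W\log_2(1+\Gamma_n),\qquad \lambda_n=d/C_n .$$

We assume $C_n\ge1$. A packet of $\lfloor C_n\rfloor$ bits arrives whenever $h_{n,t}\ge1$, and hence with conditional probability at least $1/e$.

A *protocol* is any randomized rule by which each CAV chooses its query points and one binary packet per round from what it has seen. The BS may send arbitrary messages between rounds, and it outputs $\hat w$ at the end. Local memory and shared randomness are allowed.

### C. Limitations of the DFP Bound

For $\sigma=0$ and small step and regularization parameters, Theorem 1 of [1] asserts

$$\mathbb Ef(w_{t+1})\le f(w_t)-\sum_n\alpha_n\|\nabla f_n(w_t)\|^2\tag{2}$$

with coefficients $\alpha_n>0$. The following example, similar to one in [3], shows that both the statement and the algorithm must change.

**Proposition 1.** *Let $N=2$, $q_1=q_2=1/2$, $f_1(w)=(w-1)^2/2$, $f_2(w)=(w+1)^2/2$ and $\sigma=0$. Then (2) fails at $w_t=0$. If the delivery probabilities are constants $p_1\ne p_2$, there is an initial point from which $\mathbb E|f'(w_t)|^2$ stays bounded away from zero under every deterministic parameter schedule of DFP.*

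*Proof.* The point $0$ minimizes $f$, so the right side of (2) is below $\min f$.

The local steps of DFP return $w_t-\theta_tf_n'(w_t)$, with the same scalar $\theta_t$ for both CAVs. If the model is left unchanged in an empty round, then

$$\mathbb Ew_{t+1}=\mathbb Ew_t-\theta_t\big[(p_1+p_2-p_1p_2)\mathbb Ew_t-(p_1-p_2)\big].$$

Starting from $w^\circ=(p_1-p_2)/(p_1+p_2-p_1p_2)$ gives $\mathbb Ew_t=w^\circ$ for all $t$. Since $f'(w)=w$, we have $\mathbb E|f'(w_t)|^2\ge(w^\circ)^2>0$. ∎

## III. Quantized Tracking Algorithm for CAV Controller Design

Our results are expressed through

$$V=\frac{\sigma^2}{I\epsilon^2},\quad A_1=\sum_nq_n^2\lambda_n^2,\quad A_2=\sum_nq_n^{4/3}\lambda_n^{1/3},\quad A_3=\sum_nq_n^{3/2},$$

and

$$\tau=1+A_1^{1/2}+V^{1/2}A_2^{3/2}+VA_3^2,\qquad T^\star=\frac{L\Delta}{\epsilon^2}\,\tau.\tag{3}$$

### A. Proposed Quantized Tracking Algorithm

Each CAV alternates between sampling and transmitting at its own pace. Its parameters are

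$$H_n=1+\big\lceil (VA_2)^{1/2}(q_n\lambda_n)^{1/3}+VA_3q_n^{1/2}\big\rceil,\qquad B_n=H_n\lfloor C_n\rfloor,$$

$$\beta_n=\min\Big\{1,\sqrt{B_n/(32d)}\Big\},\qquad \mu_n=\frac{\beta_n\epsilon}{q_n\sqrt N}.$$

The quantizer $Q_n$ uses Gaussian sign measurements, as in one-bit compressed sensing [15]. To encode $y\in\mathbb R^d$, take the least integer $j\ge0$ with $S=2^j\mu_n\ge\|y\|$. Append a nonnegative coordinate to $y/S$ to obtain a unit vector $\tilde y\in\mathbb R^{d+1}$. Draw fresh shared standard Gaussian vectors $Z_1,\dots,Z_{B_n}$.

The codeword consists of the exponent $j$, in one packet, and the signs of $\langle Z_i,\tilde y\rangle$, in $H_n$ packets. Each packet has $\lfloor C_n\rfloor$ bits. The decoded vector $Q_n(y)$ consists of the first $d$ coordinates of

$$\frac{S\sqrt{\pi/2}}{B_n}\sum_i\operatorname{sign}\langle Z_i,\tilde y\rangle\,Z_i .$$

Since $\mathbb E[\operatorname{sign}\langle Z,\tilde y\rangle Z]=\sqrt{2/\pi}\,\tilde y$ and $S^2\le4\|y\|^2+\mu_n^2$,

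$$\mathbb EQ_n(y)=y,\qquad \mathbb E\|Q_n(y)-y\|^2\le\frac{\pi dS^2}{2B_n}\le\frac{\|y\|^2+\mu_n^2}{4\beta_n^2}.\tag{4}$$

---

**Algorithm 1: Quantized tracking.** Every packet is repeated until the BS acknowledges it.

**Start-up.** Set $\delta=\epsilon/(N\sqrt d)$ and $K=\lceil22N\sqrt{dL\Delta}/\epsilon\rceil$.

1. CAV $n$ averages $IH_n$ stochastic gradients at $w_0$ to obtain $r_{n,0}$, and sets $\hat r_{n,0}=\hat g_{n,-1}=r_{n,0}$.
2. It rounds the entries of $q_nr_{n,0}/\delta$ to the nearest integers and sends them modulo $K$.
3. The BS adds the residues, takes representatives in $[-K/2,K/2)$, and multiplies by $\delta$ to obtain $\bar g$.

**CAV $n$, in cycles $k=0,1,\dots$, beginning in round $0$.**

1. Store the current global model. Spend $H_n$ rounds forming the average $G_{n,k}$ of $IH_n$ stochastic gradients at that model.
2. Set $y_{n,k}=G_{n,k}-r_{n,k}$ and $y'_{n,k}=y_{n,k}-\beta_n(\hat r_{n,k}-r_{n,k})$. Compute
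$$\begin{aligned}\hat g_{n,k}&=\hat r_{n,k}+Q_n(y_{n,k}),\\ \hat r_{n,k+1}&=\hat r_{n,k}+\beta_nQ_n(y'_{n,k}),\\ r_{n,k+1}&=r_{n,k}+\beta_ny_{n,k}.\end{aligned}$$
3. Deliver the two codewords, and start the next cycle in the following round.

**BS, in rounds $t=0,\dots,T-1$.** Broadcast $w_t$. With $k_n(t)$ the current cycle of CAV $n$, set

$$g_t=\bar g+\sum_nq_n(\hat g_{n,k_n(t)-1}-r_{n,0}),\qquad w_{t+1}=w_t-\eta g_t.$$

**Output.** A uniformly random $\hat w\in\{w_0,\dots,w_{T-1}\}$.

---

The BS can compute $\hat g_{n,k}-r_{n,0}$ from the delivered codewords, without knowing $r_{n,0}$. We say that an *overflow* occurs if an exponent does not fit in its packet, or if an integer sum at start-up lies outside $[-K/2,K/2)$.

Several ingredients are known. Quantizing gradient differences comes from [16], the update of $\hat r$ has the form used in DASHA [7], and filtering before compression is used in [17]. Recovering a sum from residues follows the idea of [18], and here it makes the start-up cost independent of the heterogeneity. The rate (3) comes from combining two quantized streams with the filter gain $\beta_n$, which balances their errors, and with the individual windows $H_n$.

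### B. Convergence of the Proposed Algorithm

Let $q_{\min}=\min_nq_n$ and $T_0=(1+\max_n\lambda_n)\ln(NdL\Delta/\epsilon^2)$.

**Theorem 1.** *There are universal constants $c,c_0>0$ with the following property. Suppose that*

$$\epsilon^2\le q_{\min}L\Delta,\qquad \min_nC_n\ge c_0+\log_2\log_2(NT^\star).\tag{5}$$

*Run Algorithm 1 with $\eta=c/(L\tau)$ and $T=\lceil T^\star\rceil$. The expected number of rounds, including start-up, is $O(T^\star+T_0)$. The event $\mathcal E$ that no overflow occurs has probability at least $0.95$, and*

$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\nabla f(\hat w)\|^2\big]\lesssim\epsilon^2 .$$

*Consequently, when run with a small universal multiple of $\epsilon$, the algorithm achieves $\|\nabla f(\hat w)\|\le\epsilon$ within $O(T^\star+T_0)$ rounds with probability at least $3/4$.*

*Proof.* See Appendix A. ∎

The second condition in (5) asks only that a packet can hold a floating-point exponent. Since $1+\lambda_n\le\tau/q_n$, we have $T_0\le T^\star$ whenever $q_{\min}L\Delta/\epsilon^2\ge\ln(NdL\Delta/\epsilon^2)$.

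For $\sigma>0$ and small $\epsilon$, the dominant term is $L\Delta\sigma^2A_3^2/(I\epsilon^4)$, which contains no channel parameter. By Cauchy–Schwarz, $A_3^2\le\sum_nq_n^2$. This term is therefore no larger than the corresponding term for minibatch SGD over perfect links. The next corollary relates the other terms to the delivery probabilities used in [1].

**Corollary 1.** *Let $p_n$ be the probability (1), at mean SNR $\Gamma_n$, of delivering a whole model of $s\ge d$ bits. Then $\lambda_n\le\max\{1,\ln(1/p_n)\}$. If $q_n=1/N$ and $\lambda_n=\lambda$ for all $n$, then*

$$T^\star=\frac{L\Delta}{\epsilon^2}\Big[1+\frac{\lambda}{\sqrt N}+\sqrt{\lambda\bar V}+\bar V\Big],\qquad \bar V=\frac{\sigma^2}{NI\epsilon^2}.\tag{6}$$

*Proof.* If $s\le C_n$, then $\lambda_n\le1$. Otherwise, Bernoulli's inequality gives

$$\ln(1/p_n)=\frac{(1+\Gamma_n)^{s/C_n}-1}{\Gamma_n}\ge\frac{s}{C_n}\ge\lambda_n.$$

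Equation (6) follows by substitution in (3). ∎

For comparison, the guarantee of FedSUM [5] with whole-model packets has at best $(1+\bar V)/p$ in place of the bracket in (6). The passage from $1/p$ to $\ln(1/p)$ is due to the classical use of short packets and retransmission. Applied to minibatch SGD, that device alone gives $1+\lambda+\bar V$, up to logarithms. Equation (6) gains a further factor of up to $\sqrt N$.

Analogues of two of its terms are known separately: $\lambda/\sqrt N$ for exact gradients [6], [7], and $\sqrt{\lambda\bar V}$ for identical data [9]. Theorem 1 obtains both with noisy gradients, arbitrary heterogeneity and finite packets. We next show that neither can be improved.

## IV. Fundamental Limit for Arbitrary Protocols

### A. A Loss Function with Locks

Hidden chains of directions are standard in oracle lower bounds [12], [13]. They do not directly give bounds on bits, because a protocol can amplify a short, weak description of a direction by querying far along it. We therefore separate the directions that record progress from the vectors that must be communicated.

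Let $D=\lfloor d/2\rfloor$ and write $w=(u,v)\in\mathbb R^{d-D}\times\mathbb R^D$. Take orthonormal *keys* $e_1,\dots,e_M\in\mathbb R^{d-D}$ and *codes* $a_1,\dots,a_M\in\mathbb R^D$, and put $x_j=\langle e_j,u\rangle$. Fix two smooth functions:

- A cutoff $\omega:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, with $|\omega'|\le2$.
- A function $U$ with $-200\le U'\le0$ that vanishes on $[-1,1]$, is constant on $[8,\infty)$, and has $U'=-200$ on $(-\infty,-2]\cup[2,7]$.

Define

$$\mathcal K_j=\{x:\ x_i\ge7\text{ for all }i<j,\ |x_j|\le2\},\qquad \chi_j(x)=\omega(\operatorname{dist}(x,\mathcal K_j)).$$

The sets $\mathcal K_j$ are convex and at mutual distance at least $5$, so the $\chi_j$ have disjoint supports. With $\kappa=2^{-13}$, $\varrho=6000\sqrt M/\kappa$ and $\Omega(u)=\omega(\|u\|/\varrho)$, set

$$\begin{aligned}
\Theta(w)&=\tfrac\kappa8\|u\|^2+\tfrac12\|v\|^2+\Omega(u)\sum_jU(x_j),\\
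\Phi(w;b)&=-\Omega(u)\,\omega(\|v\|/20)\sum_j\chi_j(x)\langle b_j,v\rangle,\\
\Psi(w)&=-\kappa\,\Omega(u)\sum_j\chi_j(x)\,x_j\,\omega(32\|v-a_j\|),
\end{aligned}$$

and $F=\Theta+\Phi(\cdot\,;a)+\Psi$.

At level $j$, the term $\Phi$ pulls $v$ toward $a_j$. The lock $\Psi$ discloses the key $e_j$ only when $v$ is close to $a_j$. We will give these two terms to different CAVs.

**Lemma 1.** *Suppose $\|a_j\|\le2$ for all $j$.*

1. *The gradients of $\Theta$ and $\Psi$ are $O(1)$-Lipschitz. The gradient of $\Phi(\cdot\,;b)$ has norm and Lipschitz constant $O(\max_j\|b_j\|)$.*
2. *$F(0)-\inf F\le1500M$.*
3. *If $|x_M|<1$ or $\|u\|\ge\varrho$, then $\|\nabla F(w)\|\ge\kappa/2$.*

*Proof.* See Appendix B. ∎

### B. Number of Bits Needed to Open a Lock

We use an inequality of Bobkov and Chistyakov [19]. Let $\mathsf M(X)$ denote the essential supremum of the density of $X$. For independent random vectors $X_1,\dots,X_m$ in $\mathbb R^D$ with bounded densities,

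$$\mathsf M(X_1+\dots+X_m)^{-2/D}\ge\frac1e\sum_{n=1}^m\mathsf M(X_n)^{-2/D}.\tag{7}$$

Entropy power inequalities play a similar role in converses for distributed source coding [20].

**Lemma 2.** *Let $\theta_1,\dots,\theta_m$ be independent $\mathcal N(0,\mathrm{Id}/D)$ vectors, and let $a=m^{-1/2}\sum_n\theta_n$. Partition $(\mathbb R^D)^m$ into at most $2^{mD}$ measurable product sets, and let $\hat a$ be constant on each set. Then $\mathbb P(\|\hat a-a\|\le1/16)\le2^{-D}$.*

*Proof.* Consider a cell of probability $P=\prod_nP_n>0$, where $P_n$ is the probability of its $n$th factor. Given the cell, the $\theta_n$ are independent, with densities at most $(D/2\pi)^{D/2}/P_n$. By (7) and the arithmetic–geometric mean inequality, the conditional density of $a$ is at most $(eD/2\pi)^{D/2}P^{-1/m}$.

A ball of radius $1/16$ has volume at most $(2\pi e/D)^{D/2}16^{-D}$. Summing over the cells and using concavity,

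$$\mathbb P(\|\hat a-a\|\le1/16)\le(e/16)^D\sum_{\text{cells}}P^{1-1/m}\le(e/16)^D2^D\le2^{-D}.\qquad∎$$

### C. Lower Bound on the Number of Rounds

Partition the CAVs into $J$ *types*, so that within a type the weights differ by at most a factor of two, and so do the capacities. One can always take

$$J\le\big(1+\log_2(q_{\max}/q_{\min})\big)\big(1+\log_2(C_{\max}/C_{\min})\big).$$

**Theorem 2.** *There is a universal constant $c'>0$ with the following property. Let $\max_nq_n\le1/2$, let $\Gamma_{n,t}=\Gamma_n$, and let all fading gains be independent. Suppose that*

$$\epsilon^2\le c'q_{\min}L\Delta,\qquad d\ge\frac{L\Delta}{c'\epsilon^2}\ln(NIT^\star).\tag{8}$$

*For every protocol with $T\le c'T^\star/J^2$ rounds, there are losses satisfying the assumptions of Section II-A for which*

$$\mathbb P(\|\nabla f(\hat w)\|\le\epsilon)\le1/4 .$$

*This remains true if the protocol knows all fading gains in advance and also observes the sample losses.*

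*Proof.* **Step 1: Two instances.** Choose a set $\mathcal P$ of $m$ CAVs with total weight $Q\le3/4$. For $\xi\sim\mathrm{Bernoulli}(\nu)$, let

$$\phi_n(w,\xi)=\begin{cases}\Theta(w)+(\xi/\nu)\,\Phi(w;b_n),&n\in\mathcal P,\\ \Theta(w)+\Psi(w)/(1-Q),&n\notin\mathcal P.\end{cases}$$

If $\sum_{n\in\mathcal P}q_nb_{n,j}=a_j$ for all $j$, then $\sum_nq_n\mathbb E_\xi\phi_n=F$. Draw the keys as a uniformly random orthonormal frame. Independently, choose the codes in one of two ways.

- *Split instance.* Draw independent $\theta_{n,j}\sim\mathcal N(0,\mathrm{Id}/D)$ for $n\in\mathcal P$. Set $b_{n,j}=\theta_{n,j}/(q_n\sqrt m)$ and $a_j=m^{-1/2}\sum_n\theta_{n,j}$. Put $\nu=1$, $\vartheta=\sqrt m\min_{n\in\mathcal P}q_n$ and $m'=m$.
- *Noisy instance.* Draw independent $a_j\sim\mathcal N(0,\mathrm{Id}/D)$ and set $b_{n,j}=a_j/Q$. Put $\vartheta=Q$ and $m'=1$.

Spreading a direction densely over the components follows [14], and the rarely informative samples follow [13].

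Call the instance *valid* if all $a_j$ and $\theta_{n,j}$ have norm at most $2$. This fails with probability at most $(N+1)Me^{-D/2}$. For a valid instance, Lemma 1 shows that each $\mathbb E_\xi\phi_n$ has a $(c_1/\vartheta)$-Lipschitz gradient, where $c_1\ge1$ is universal. Set

$$\alpha=\frac{4\epsilon}{\kappa},\quad \ell=\frac{\vartheta L}{c_1},\quad M=\Big\lfloor\frac{\ell\Delta}{1500\alpha^2}\Big\rfloor,\quad f_n(w,\xi)=\frac{\alpha^2}{\ell}\phi_n\Big(\frac{\ell w}{\alpha},\xi\Big).$$

The smoothness and initial-gap conditions then hold. Since $\vartheta\ge q_{\min}$, (8) gives $1\le M\asymp\vartheta L\Delta/\epsilon^2$.

The split instance has no gradient noise. The noisy instance has variance at most $c_2\epsilon^2Q^{-2}(1/\nu-1)$, with $c_2$ universal, so we take $1/\nu=1+Q^2\sigma^2/(c_2\epsilon^2)$. Below we work in the unscaled coordinates. Every point covered by part 3 of Lemma 1 has $\|\nabla f\|\ge2\epsilon$.

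**Step 2: Epochs.** We may assume that each CAV makes exactly $I$ queries per round, and that the samples $\xi$ are drawn in advance. In round $t$, the BS observes from CAV $n$ either a string of length at most $R_{n,t}$ or an erasure. This *symbol* has at most $2^{\lfloor R_{n,t}\rfloor+1}$ possible values.

Divide the rounds into successive epochs. Within an epoch, a CAV in $\mathcal P$ is *informed* from the first round in which it draws $\xi=1$. The epoch ends with the first round in which the running sum of $\lfloor R_{n,t}\rfloor+1$ over informed CAVs exceeds $m'D$. The epochs depend only on the samples and the fading, and their lengths are identically distributed.

Let $\bar C=\max_{n\in\mathcal P}C_n$. Jensen's inequality gives $\mathbb E[\lfloor R_{n,t}\rfloor+1]\le2\bar C$. A given CAV becomes informed within $i$ rounds with probability at most $Ii\nu$. By Markov's inequality and a union bound, an epoch ends within $i$ rounds with probability at most

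$$\frac{2\bar Ci}{D}\quad\text{(split)},\qquad \min\Big\{mI\nu i,\ \frac{2\bar CmI\nu i^2}{D}\Big\}\quad\text{(noisy)}.$$

An epoch is therefore shorter than $H$ with probability at most $1/20$, where

$$H=\frac{D}{40\bar C}\quad\text{(split)},\qquad H=\max\Big\{1,\frac1{20mI\nu},\sqrt{\frac{D}{40\bar CmI\nu}}\Big\}\quad\text{(noisy)}.\tag{9}$$

By Markov's inequality again, with probability at least $0.9$ at most half of the first $M$ epochs are that short. These $M$ epochs then last at least $MH/2$ rounds.

**Step 3: No lock opens early.** Suppose $T\le MH/2$. Fix the protocol's randomness, and fix samples and fading for which the first $M$ epochs cover all $T$ rounds. Define an *auxiliary run* in which queries in epoch $j$ are answered with $e_j,\dots,e_M$ replaced by zero.

The true and auxiliary losses agree near a query of epoch $j$ if both of the following hold:

(a) either $\|u\|>2\varrho$, or $|x_i|<1$ for all $i\ge j$;

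(b) either the querying CAV is in $\mathcal P$, or $\|v-a_j\|>1/16$.

Indeed, if $\|u\|>2\varrho$, only the quadratic terms remain. Otherwise, $U(x_i)=0$ for $i\ge j$, and $\chi_i=0$ for $i>j$. The functions $\chi_1,\dots,\chi_j$ are locally independent of $x_j,\dots,x_M$. Finally, (b) removes the $j$th lock.

In the auxiliary run, a query of epoch $j$ depends on the keys only through $e_1,\dots,e_{j-1}$. Given these, each later key is uniform on the unit sphere of a subspace of dimension at least $d/4$. By concentration on the sphere, (a) fails with probability at most $2Me^{-d/(32\varrho^2)}$. The same bound applies to the output, with $j=M$.

For (b), also fix the keys and the Gaussian vectors of all levels other than $j$. The vectors of level $j$ are not used before epoch $j$. During that epoch, they enter only the answers given to informed CAVs. By induction over the rounds, a query by a CAV outside $\mathcal P$ is thus determined by the symbols received from informed CAVs in earlier rounds of the epoch. By the definition of an epoch, there are at most $2^{m'D}$ such transcripts.

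In the split instance, each symbol of CAV $n$ is a function of $\theta_{n,j}$ and the preceding transcript. The inputs that produce a given transcript therefore form a product set. In the noisy instance, we regard the informed CAVs as one party holding $a_j$. In both cases, Lemma 2 with $m'$ parties shows that (b) fails with probability at most $2^{-D}$.

The probability of an invalid instance or of any of these failures is at most

$$(N+1)Me^{-D/2}+(NIT+1)\big(2Me^{-d/(32\varrho^2)}+2^{-D}\big).$$

Since $\varrho^2\asymp M\le L\Delta/\epsilon^2$ and $M,T\le T^\star$, condition (8) makes this at most $0.05$ when $c'$ is small.

If no failure occurs, induction over the queries shows that the true and auxiliary runs coincide. The output is then covered by part 3 of Lemma 1. Together with Step 2, this shows that with probability at least $0.85$ the instance is valid and $\|\nabla f(\hat w)\|\ge2\epsilon$. By averaging, some fixed valid instance defeats the protocol with at least that probability.

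**Step 4: Choice of $\mathcal P$.** Since $q_n\le1/2$, some set has weight $Q\in[1/4,3/4]$. Its noisy instance gives $MH\gtrsim L\Delta/\epsilon^2$.

Next, take any type, and let $\mathcal P$ consist of its lighter half, rounded up. Then $Q\le2/3$. Let $q$ and $\lambda$ be the weight and load of any member. The split instance gives

$$MH\gtrsim\frac{L\Delta}{\epsilon^2}\,(mq^2\lambda^2)^{1/2}.$$

In the noisy instance, $Q\asymp mq$ and $1/(mI\nu)\gtrsim Vmq^2$. Hence, by (9),

$$MH\gtrsim\frac{L\Delta}{\epsilon^2}\max\Big\{V^{1/2}(mq^{4/3}\lambda^{1/3})^{3/2},\ V(mq^{3/2})^2\Big\}.$$

For each of $A_1,A_2,A_3$, some type contributes at least a fraction $1/J$ of the sum. The best of these choices therefore satisfies

$$MH\gtrsim\frac{L\Delta}{\epsilon^2}\Big[1+\frac{A_1^{1/2}}{J^{1/2}}+\frac{V^{1/2}A_2^{3/2}}{J^{3/2}}+\frac{VA_3^2}{J^2}\Big]\ge\frac{T^\star}{J^2}.$$

For small $c'$, the requirement $T\le MH/2$ of Step 3 is met. ∎

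**Corollary 2.** *Suppose that the hypotheses of both theorems hold and $T_0\le T^\star$. The least number of rounds that guarantees $\|\nabla f(\hat w)\|\le\epsilon$ with probability $3/4$ lies between $c'T^\star/J^2$ and $O(T^\star)$. For equal weights and links, it equals (6) up to universal constants.*

## V. Conclusions

We have replaced the DFP bound of [1] with a convergence theorem and a converse under the same smoothness, variance and fading models. The links enter the optimal rate through their capacities. For a fleet with a bounded number of types, no choice of proximal term, local solver or uplink code improves the worst-case rate by more than a constant in the regime of Corollary 2.

The converse requires high dimension and fresh samples, so small models or the reuse of stored samples may allow faster training. The factor $J^2$ for strongly unbalanced fleets and the exact start-up cost remain open. The constants have not been optimized, and the algorithm has not been tested on driving data.

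## Appendix

### A. Proof of Theorem 1

We analyze an ideal run in which the start-up sum is recovered correctly and every exponent fits in its packet. It agrees with the real run unless an overflow occurs. For the analysis, the model is frozen at $w_T$ after round $T-1$ while the cycles continue. All second moments below are finite, by induction from (4) and the two assumptions.

The parameter choices and (5) give

$$\sum_nq_nH_n\le2\tau,\quad V\sum_nq_n^2\Big(\frac1{H_n}+\frac{\lambda_n}{H_n^2}\Big)\le2,\quad \beta_n^{-2}\le1+\frac{64\lambda_n}{H_n},\quad H_n\le2T.\tag{10}$$

Put $s_t=\|w_{t+1}-w_t\|$ and $\mathsf S^2=T^{-1}\sum_{t<T}\mathbb Es_t^2$. Note that $s_t$ is determined before round $t$.

**Step 1: Delivery times.** Given any past, the number $Y$ of attempts needed to deliver $k$ packets is stochastically dominated by a sum of $k$ independent geometric variables with parameter $1/e$. The moment generating function of each, at $1/4$, is below $e$. Hence

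$$\mathbb P(Y\ge i\mid\text{past})\le e^{k-i/4}.\tag{11}$$

Fix a CAV and drop its index. A cycle has $H$ sampling rounds and at most $4H$ packets. Its length is at least $H$, and its conditional mean is at most $12H$. Let $t_k$ be the first round of cycle $k$, with $t_{-1}=t_0=0$.

**Step 2: Staleness.** For $t$ in cycle $k$, let $\Lambda_t=\sum_{t'=t_{k-1}}^{t-1}s_{t'}$. The step $s_{t'}$ appears in $\Lambda_{t'+i}$ only if round $t'+i$ lies in the cycle of $t'$ or in the next one. By (11), this has probability at most

$$\min\{1,e^{8H-(i-2H)/4}\}\le\min\{1,e^{9H-i/4}\},$$

given the history before round $t'$. Minkowski's inequality over $i$ yields

$$\Big(\frac1T\sum_{t\ge0}\mathbb E\Lambda_t^2\Big)^{1/2}\le\mathsf S\sum_{i\ge1}\min\{1,e^{9H-i/4}\}^{1/2}\lesssim H\mathsf S.\tag{12}$$

**Step 3: Error of one CAV.** For a sequence indexed by cycles, define the seminorm

$$[y]^2=\frac HT\sum_{k\ge0}\mathbb E\big[\mathbf 1_{\{t_k<T\}}\|y_k\|^2\big].$$

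The indicator is known at the start of cycle $k$ and is nonincreasing in $k$. It vanishes for $k\ge T/H$, so at most $3T/H$ indices contribute.

Write $\nabla_k=\nabla f_n(w_{t_k})$ and $G_k=\nabla_k+\zeta_k$, where $G_{-1}=r_0$. The noise $\zeta_k$ is conditionally centered, with second moment at most $\sigma_n^2=\sigma^2/(IH)$. Throughout cycle $k$ we have $\Lambda_t\ge\|w_{t_k}-w_{t_{k-1}}\|$, and the cycle lasts at least $H$ rounds. Thus (12) gives $[\nabla_k-\nabla_{k-1}]\lesssim LH\mathsf S$.

Unrolling the update of $r_k$ gives

$$y_k=\zeta_k-\bar\zeta_k+\sum_{i=1}^k(1-\beta)^{k-i}(\nabla_i-\nabla_{i-1}),$$

where $\bar\zeta_k$ is a deterministic convex combination of $\zeta_{-1},\dots,\zeta_{k-1}$. By Minkowski's inequality,

$$[y]^2\lesssim\sigma_n^2+L^2H^2\mathsf S^2/\beta^2.\tag{13}$$

The difference $z_k=\hat r_k-r_k$ satisfies $z_0=0$ and

$$z_{k+1}=(1-\beta^2)z_k+\beta\big(Q(y'_k)-y'_k\big).\tag{14}$$

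Since $\|y'_k\|^2\le2\|y_k\|^2+2\beta^2\|z_k\|^2$, averaging over the quantizer with (4) gives

$$\mathbb E_Q\|z_{k+1}\|^2\le(1-\beta^2/2)\|z_k\|^2+\tfrac12\|y_k\|^2+\tfrac14\mu^2.$$

Multiply by $\mathbf 1_{\{t_k<T\}}$ and sum over $k$. With

$$X_n=\big([y]^2+\sigma_n^2+\mu^2\big)/\beta^2,$$

we obtain $[z]^2\lesssim X_n$, and hence $[y']^2\lesssim\beta^2X_n$.

The estimation error is

$$\varepsilon_k=\hat g_k-\nabla_k=\zeta_k+z_k+\big(Q(y_k)-y_k\big),\qquad \varepsilon_{-1}=\zeta_{-1},\tag{15}$$

so $[\varepsilon]^2\lesssim X_n$. The error $\varepsilon_{k-1}$ is determined at the start of cycle $k$ and is used during that cycle, whose conditional mean length is at most $12H$. Therefore

$$\frac1T\sum_{t<T}\mathbb E\|\varepsilon_{n,k_n(t)-1}\|^2\le12\Big(\frac HT\sigma_n^2+[\varepsilon]^2\Big)\lesssim X_n.\tag{16}$$

Finally, (10), (13) and the choice of $\mu_n$ give

$$\sum_nq_n^2X_n\lesssim\epsilon^2+L^2\mathsf S^2\sum_nq_n^2(H_n+\lambda_n)^2\lesssim\epsilon^2+L^2\tau^2\mathsf S^2.\tag{17}$$

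**Step 4: Aggregation.** Condition on the whole channel process. The number and length of the packets in a cycle are fixed, so all cycle boundaries become deterministic. List the minibatches and quantizer calls in chronological order. Their errors form a martingale difference sequence.

By (14) and (15), $\varepsilon_{n,k_n(t)-1}$ is a deterministic linear combination of the differences that belong to CAV $n$. The errors of distinct CAVs are therefore orthogonal in expectation, and this persists when the conditioning is removed.

Now decompose

$$\begin{aligned}g_t-\nabla f(w_t)={}&\Big(\bar g-\sum_nq_nr_{n,0}\Big)+\sum_nq_n\varepsilon_{n,k_n(t)-1}\\&+\sum_nq_n\big(\nabla_{n,k_n(t)-1}-\nabla f_n(w_t)\big).\end{aligned}$$

The first term has norm at most $N\sqrt d\,\delta/2=\epsilon/2$. The second is controlled by orthogonality, (16) and (17). The third has norm at most $L\sum_nq_n\Lambda_{n,t}$, and is controlled by (10), (12) and Minkowski's inequality. Thus, for a universal constant $c_3$,

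$$\frac1T\sum_{t<T}\mathbb E\|g_t-\nabla f(w_t)\|^2\le c_3\big(\epsilon^2+L^2\tau^2\mathsf S^2\big).\tag{18}$$

**Step 5: Descent.** For $\eta\le1/(2L)$, smoothness and polarization give the standard inequality

$$f(w_{t+1})\le f(w_t)-\frac\eta2\|\nabla f(w_t)\|^2-\frac{s_t^2}{4\eta}+\frac\eta2\|g_t-\nabla f(w_t)\|^2.$$

Choose $c\le1/2$ with $c_3c^2\le1/4$. Summing over $t$ and applying (18),

$$\mathbb E\|\nabla f(\hat w)\|^2+\frac{\mathsf S^2}{4\eta^2}\le\frac{2\Delta}{\eta T}+c_3\epsilon^2\lesssim\epsilon^2.\tag{19}$$

This proves the gradient bound for the ideal run, and hence for the real run on $\mathcal E$.

**Step 6: Overflow and start-up time.** By (17) and (19), $\sum_nq_n^2X_n\lesssim\epsilon^2$. The expected sum of $(\|y_{n,k}\|^2+\|y'_{n,k}\|^2)/\mu_n^2$, over all CAVs and all cycles begun before round $T$, is thus at most a constant times

$$T\sum_n\frac{\beta_n^2X_n}{\mu_n^2}=\frac{NT}{\epsilon^2}\sum_nq_n^2X_n\lesssim NT.$$

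A packet can hold any exponent up to $j_{\max}=2^{\lfloor C_{\min}\rfloor}-1$. By Markov's inequality, some exponent overflows with probability $O(NT4^{-j_{\max}})$. By (5), this is at most $0.02$ for large $c_0$.

At start-up, $\|\nabla f(w_0)\|^2\le2L\Delta$ and (10) give $\mathbb E\|\sum_nq_nr_{n,0}\|^2\le2L\Delta+2\epsilon^2\le3L\Delta$. With probability at least $0.97$, every integer sum therefore has magnitude at most $(10\sqrt{L\Delta}+\epsilon/2)/\delta<K/2$. Hence $\mathbb P(\mathcal E)\ge0.95$.

The start-up sampling takes $\max_nH_n\le2T$ rounds. Each CAV then sends $d\lceil\log_2K\rceil$ bits, which is $O(T_0)$ packets. By (11) and a union bound, all packets arrive within $O(T_0+\ln N)=O(T_0)$ rounds in expectation.

For the last assertion, replace $\epsilon$ by a small universal multiple. This changes $T^\star$ and $T_0$ by constant factors, and (5) is preserved by enlarging $c_0$. Markov's inequality bounds each of the probabilities of an excessive gradient and an excessive running time by $0.1$. Including overflow, the failure probability is at most $1/4$. ∎

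### B. Proof of Lemma 1

**Part 1.** The squared distance to a closed convex set has a $2$-Lipschitz gradient. Since $\omega$ is constant outside $[1,2]$, each $\chi_j$ has a bounded and $O(1)$-Lipschitz gradient. On its support, $|x_j|\le4$.

Each summand of $\Phi$ and $\Psi$ is thus a product of bounded factors with bounded Lipschitz gradients, and the summands of $\Phi$ are linear in $b_j$. The supports are separated, so the bounds do not depend on $M$.

For $\Theta$, on $\|u\|\le2\varrho$ the function $\sum_jU(x_j)$ has magnitude $O(\sqrt M\varrho)$, gradient $O(\sqrt M)$ and Hessian $O(1)$. The first two derivatives of $\Omega$ are $O(1/\varrho)$ and $O(1/\varrho^2)$. The product rule and $\varrho\ge\sqrt M$ give the claim.

**Part 2.** We have $F(0)=0$, $U\ge-1400$, $|\Phi(\cdot\,;a)|\le80$ and $|\Psi|\le4\kappa$.

**Part 3.** Write

$$F=\tfrac\kappa8\|u\|^2+\tfrac12\|v\|^2+\Omega(u)\Big(\sum_jU(x_j)+E(x,v)\Big).$$

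Since $\|\nabla\chi_j\|\le2$, we have $|E|\le81$ and $\|\nabla_xE\|\le161$.

Suppose first that $\|u\|\ge\varrho$. The $u$-gradient of the last term has norm at most

$$200\sqrt M+161+\frac2\varrho\big(400\sqrt M\varrho+81\big)\le1400\sqrt M.$$

The gradient of the first term has norm at least $1500\sqrt M$, so $\|\nabla F\|\ge1$.

Now let $\|u\|<\varrho$ and $|x_M|<1$, so that $\Omega=1$ nearby. If some $x_i$ lies in $(-\infty,-2]\cup[2,7]$, then

$$\langle e_i,\nabla_uF\rangle\le7\kappa/4-200+161<-1.$$

Otherwise, let $j$ be the first index with $|x_j|<2$. Then $x\in\mathcal K_j$, and near the point

$$E=-\omega(\|v\|/20)\langle a_j,v\rangle-\kappa x_j\,\omega(32\|v-a_j\|).$$

Three cases remain.

- If $\|v-a_j\|\le1/32$, then $\langle e_j,\nabla_uF\rangle=\kappa x_j/4+U'(x_j)-\kappa\le-\kappa/2$.
- If $\|v-a_j\|>1/32$ and $\|v\|\le20$, then $\|\nabla_vF\|\ge\|v-a_j\|-128\kappa\ge1/64$.
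- If $\|v\|>20$, the lock term vanishes and $\|\nabla_vE\|\le10$, so $\|\nabla_vF\|\ge10$.

In every case, $\|\nabla F\|\ge\kappa/2$. ∎
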